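# Active Feature Acquisition Without Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring every feature of an instance is often too expensive, and Active Feature Acquisition (AFA) instead selects features one at a time under a budget $b$. Rezvan et al. (2026) assume that a well-trained predictor is given, and bound the number of incomplete instances needed to learn the policy by a quantity exponential in $b$. We ask how many are needed when the predictor outputs class probabilities, and find that the answer depends on the feature alphabet. For **binary features, no training data is needed**: the Bayes predictor alone determines an optimal non-myopic policy, for every distribution. If the predictor has error $\eta$, regret $b^{O(b)}\eta^{1/48}$ is attainable without data, in any dimension. For **ternary features, exponentially many instances are necessary**: even with the exact Bayes predictor, every learner needs $\Omega(\varepsilon^{-2}(1-p)^{-b})$ instances for regret $\varepsilon$ at missingness rate $p$. Finally, planning from binary features without data requires $\Omega(b+\log(1/\varepsilon))$ bits of predictor accuracy, which our guarantee matches up to a factor $O(\log b)$.

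## 1 Introduction

A clinician who orders tests one at a time has to answer two questions: what do the results so far say about the diagnosis, and what is the next test likely to show? In Active Feature Acquisition (AFA), the first is answered by the *predictor* and the second by the *acquisition dynamics*. Planning several steps ahead appears to need both.

Rezvan et al. (2026) study AFA with incomplete training data (AFA-ITD). They take a well-trained predictor as given and learn the policy from instances whose features are independently missing with probability $p$. For $d$ features with at most $K$ values each, budget $b$, and losses in $[0,1]$, their generative restoration approach has regret at most $\varepsilon$ with probability $1-\delta$ once

$$
n\ \ge\ C\,\frac{K^b}{\varepsilon^2(1-p)^b}\Big(b\log(Kd)+K+\log\frac2\delta\Big). \tag{1}
$$

Their analysis uses the predictor only to score the final observation. However, a predictor that is accurate on every affordable set of features also carries information about the features themselves. We study how far this information can reduce (1). Our contributions are as follows.

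- We show that if two distributions on binary features nearly share a predictor, then coupling them one feature at a time nearly preserves the label distribution (Proposition 1).
- We deduce that, for binary features, a policy computed from the predictor alone has regret $b^{O(b)}\eta^{1/48}$. With the Bayes predictor, (1) improves to $n=0$ and zero regret (Theorem 1).
- We show that a third feature value removes this effect. Each of the two exponential factors in (1) is then necessary, even with the exact Bayes predictor (Theorem 2(i) and Proposition 2).
- We show that the accuracy required by Theorem 1 has to be exponential in $b$ (Theorem 2(ii)).

## 2 Related Work

In this section, we place our results among earlier work and credit the tools behind the proofs.

**Active Feature Acquisition.** Generative methods fit the acquisition dynamics explicitly (Ma et al., 2019). Discriminative methods train a masked predictor together with a policy or value network, and the predictor equals the Bayes posterior at the optimum (Covert et al., 2023; Gadgil et al., 2024). Both families use training instances to learn what to acquire. Perets et al. (2026) plan from a Markov random field elicited from a language model. We assume no model for the features.

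**AFA from Incomplete Training Data.** Janisch et al. (2020) train policies on incomplete records, and Kobayashi et al. (2026) study policy evaluation from such records. To our knowledge, (1) is the best published guarantee for learning a non-myopic policy in this setting. The lower bound of Rezvan et al. (2026) concerns one approach, filtering, whereas ours hold for all learners. Our constructions borrow their costly shortcut feature and combine it with standard linear secret sharing.

**Transitivity of Dependence.** The closest mathematical result is due to Geiger and Heckerman (1990, 1993). In a strictly positive binary distribution, two variables that are independent given every subset of the others lie in independent blocks. They also note that this can fail for larger alphabets. Their theorem implies our Proposition 1 when $\eta=0$ and all probabilities are positive. We allow zeros and errors, and draw the consequence for planning.

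**Proof Techniques.** We use a resultant identity for Rayleigh differences of multi-affine polynomials (see Wagner and Wei, 2009; Al Ahmadieh and Vinzant, 2024) and the coefficient inequality of Mahler (1962). We also use sequential maximal couplings (Marton, 1986), and decoupling parameters in the style of cluster expansions (Glimm et al., 1973).

## 3 Problem Formulation

In this section, we recall the AFA-ITD setting and make precise what it means for a predictor to be well trained.

### 3.1 Active Feature Acquisition (AFA)

An instance $x=(x_1,\dots,x_d)$ and a label $y$ in a finite set $\mathcal Y$ are drawn from a distribution $P$. Feature $a$ takes at most $K$ values and costs $c_a\ge1$. A set $S\subseteq[d]$ is *affordable* if its total cost is at most the integer budget $b\geq1$, which implies $|S|\le b$. A *state* is a pair $s=(x_S,S)$ with $S$ affordable. We write $P(s)$ and $P(s,y)$ for the corresponding marginal probabilities.

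A policy $\pi$, possibly randomized, acquires features sequentially and stops at some state $s$. A fixed predictor then outputs a probability vector $f(s)=(f_y(s))_{y\in\mathcal Y}$ and incurs the loss $\ell(f(s),y)\in[0,\ell_{\max}]$. We denote the expected loss by $\mathcal L_P(\pi)$ and its minimum over policies by $\mathcal L_P^*$. The regret is $\operatorname{Reg}_P(\pi):=\mathcal L_P(\pi)-\mathcal L^*_P$.

We assume that the loss is *proper*, meaning that $\mathbb E_{y\sim\nu}\,\ell(\nu,y)\le\mathbb E_{y\sim\nu}\,\ell(\nu',y)$ for all probability vectors $\nu,\nu'$. Examples are the Brier score and the zero-one loss of the most probable class.

### 3.2 AFA with Incomplete Training Data (AFA-ITD)

A learner receives $f$, the costs, the budget, and $n$ independent labeled instances from $P$. Each training feature is missing with probability $p<1$, independently of everything else (MCAR). The learner returns a policy, which is evaluated with all features available.

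### 3.3 Well-Trained Predictors

**Definition 1 (Accuracy).** The predictor $f$ is *$\eta$-accurate* for $P$ if, for every affordable $S$,

$$
\sum_{x_S}\sum_{y}\big|P(s,y)-f_y(s)P(s)\big|\le\eta . \tag{2}
$$

We write $\mathcal P_\eta(f)$ for the set of all such $P$.

The left side of (2) is the expected $\ell_1$ distance between $f(s)$ and the posterior $P(\cdot\mid s)$. Thus $\eta=0$ means that $f$ is the Bayes predictor. The set $\mathcal P_\eta(f)$ is a convex polytope, and $f$ is unconstrained on states of probability zero.

## 4 Theoretical Analysis

In this section, we first examine what a predictor reveals about the dynamics. We then construct a policy that uses no data, and finally show where data becomes necessary. The proofs are in Appendix A.

### 4.1 How the Predictor Constrains the Acquisition Dynamics

For a binary feature $a$ with $q=P(x_a=1\mid s)$, the Bayes predictor satisfies

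$$
f(s)=(1-q)\,f(s,x_a=0)+q\,f(s,x_a=1). \tag{3}
$$

This determines $q$ whenever $x_a$ changes the prediction. It says nothing about features without immediate predictive value, and those are the features that call for non-myopic planning.

**Example 1 (A Biased Context).** Take the shortcut problem of Rezvan et al. (2026) with $b=2$, and give the context $x_1$ an unknown bias $q=P(x_1=1)$. The bits $x_2,x_3$ are fair, the three bits are independent, and $y=x_2$ if $x_1=0$ and $y=x_3$ otherwise. Both values of $x_1$ give the prediction $1/2$, so (3) is uninformative at the initial state. Nevertheless, $P(y=1\mid x_2=1)=1-q/2$, so another state reveals $q$.

The dynamics are not always recoverable. For instance, the distribution of a pure noise feature has no effect on $f$. We therefore compare two distributions in $\mathcal P_\eta(f)$ by translating the observations of one into those of the other.

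**Definition 2 (Sequential Coupling).** Let $P,P'$ be distributions of $k$ ordered binary features and a label. For $t=1,\dots,k$, draw $(x_t,x'_t)$ with marginals $P(\cdot\mid x_{<t})$ and $P'(\cdot\mid x'_{<t})$ so that $x_t=x_t'$ has the largest possible probability. We write $\Gamma(x,x')$ for the probability of obtaining the pair $(x,x')$.

**Proposition 1 (The sequential coupling preserves the label distribution).** *Let $P,P'$ be distributions on $\{0,1\}^k\times\mathcal Y$, and let $N=k+2$. Suppose that one predictor satisfies (2) for both distributions and every $S\subseteq[k]$. Then, for every $y$ and every pair with $\Gamma(x,x')>0$,*

$$
\Gamma(x,x')\,\big|P(y\mid x)-P'(y\mid x')\big|\ \le\ 2\big((8N)^{5N}\eta\big)^{1/48}.
$$

The exponent of $\eta$ does not depend on $k$. This cannot be obtained by approximating the distributions with independent blocks. To see why, let $h\to x_1\to\dots\to x_k\to y$ be a symmetric Markov chain of fair bits in which neighbors have correlation $\gamma$, and let $P,P'$ be its two conditional distributions given $h$. They share a predictor with $\eta=\gamma^{k+1}$. Yet every partition separating $h$ from $y$ cuts a correlation of size $\eta^{1/(k+1)}$. Our proof instead accumulates the cost of all the weak links that a disagreement must cross to reach the label.

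### 4.2 Planning Without Training Data

**Definition 3 (Robust Planning).** The *robust policy* is a randomized policy

$$
\pi^{\mathrm{rob}}\in\arg\min_\pi\ \max_{P\in\mathcal P_\eta(f)}\mathcal L_P(\pi).
$$

It depends only on $f$, $\eta$, the loss, the costs, and the budget.

**Theorem 1 (Binary features need no training data).** *Let all features be binary and let $0\le\eta\le1$. For every dimension $d$ and every $P\in\mathcal P_\eta(f)$,*

$$
\operatorname{Reg}_P(\pi^{\mathrm{rob}})\ \le\ \ell_{\max}\,|\mathcal Y|\,(14b)^b\,\eta^{1/48}.
$$

*In particular, one deterministic policy is optimal for all distributions whose Bayes predictor is $f$.*

The theorem requires no positivity, independence, or margin assumption. Since no instances are used, it holds under any missingness mechanism. The expected loss is bilinear in $P$ and in the mixture over deterministic policies, so $\pi^{\mathrm{rob}}$ is the solution of a linear program.

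Larger alphabets are covered if the predictor also accepts partly revealed features.

**Corollary 1 (Bitwise masking).** *Encode each feature by $\lceil\log_2K\rceil$ bits, and require (2) for every subset of the bits of an affordable set. Then Theorem 1 holds with $b\lceil\log_2K\rceil$ in place of $b$ in the bound. Policies still acquire whole features.*

### 4.3 Data Requirements for Ternary Features and Coarser Predictors

We return to predictors that see whole features. The next example hides the usefulness of a long acquisition route from both the predictor and most training instances.

**Example 2 (The Unreliable Probe).** Let $y\in\{-1,1\}$ and $d=b+1$. The *shortcut* $x_{b+1}$ costs $b$ and is a copy of $y$, flipped independently with probability $1/4$. The *probe* $x_{1:b}$ consists of $b$ unit-cost features. It is *live* with probability $1/2+\theta$ and *dead* otherwise.

- **Ternary version.** The label is uniform. The probe is uniform on $\mathbb Z_3^b$ subject to $\sum_{i\le b}x_i\equiv y$ when live, and subject to $\sum_{i\le b}x_i\equiv0$ when dead.
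- **Binary version.** Fix a linear code $\mathcal C\subseteq\mathbb F_2^b$ of dimension $r\ge1$ and minimum distance $D$. A live probe is uniform on $\mathbb F_2^b$, and $y=(-1)^{x_1+\dots+x_b}$. A dead probe is uniform on $\mathcal C^\perp$, and $y$ is uniform and independent of it.

In both versions, reading the whole probe is better than the shortcut exactly when $\theta>0$.

**Theorem 2 (Data requirements under MCAR).** *Consider Example 2 under the zero-one loss, with $0<\varepsilon\le1/24$ and $0<\delta<1/4$. Let $f$ be the Bayes predictor for $\theta=0$. Suppose that a learner has regret at most $\varepsilon$ with probability at least $1-\delta$ for both $\theta=6\varepsilon$ and $\theta=-6\varepsilon$.*

*(i) In the ternary version, $f$ is the exact Bayes predictor for both distributions, and*

$$
n\ \ge\ \frac{\log(1/(4\delta))}{576\,\varepsilon^2(1-p)^{b}} .
$$

*(ii) In the binary version, $f$ is $(96\,\varepsilon\,2^{-r})$-accurate for both distributions, and*

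$$
n\ \ge\ \frac{\log(1/(4\delta))}{576\,\varepsilon^2\,2^r(1-p)^{D}} .
$$

Part (i) shows that no learner avoids the missingness factor in (1) once $K\ge3$. Part (ii) trades predictor accuracy against data:

- The repetition code has $r=1$ and $D=b$, so the full factor $(1-p)^{-b}$ remains at predictor error $O(\varepsilon)$.
- For $r\le b/4$, there are codes with $D\ge b/2-\sqrt{br}$. Hence, for fixed $p\in(0,1)$, error $\varepsilon2^{-o(b)}$ still leaves a factor $(1-p)^{-(1/2-o(1))b}$.
- The full code has $r=b$, so error $96\,\varepsilon\,2^{-b}$ is too large for planning without data.

For binary features, two classes, and the zero-one loss, let $\eta^*$ be the supremum of the errors at which regret $\varepsilon\le 1/24$ can always be guaranteed without data. The two theorems give

$$
(\varepsilon/2)^{48}(14b)^{-48b}\ \le\ \eta^*\ \le\ 96\,\varepsilon\,2^{-b}.
$$

The other exponential factor in (1) also returns when $K\ge3$.

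**Proposition 2 (Larger alphabets need data even without missingness).** *Let $K\ge3$, $d=5b-1$, and $p=0$, with unit costs and the zero-one loss. There is a predictor $f$ such that every learner using $n\le K^{b-1}/4$ instances has expected regret at least $9/32$ for some $P\in\mathcal P_0(f)$.*

## 5 Conclusion

We have studied how much of the data requirement of AFA-ITD remains once the given predictor is fully used. We found that (i) for binary features, the Bayes predictor determines an optimal policy; (ii) this is stable under predictor error, with an exponent independent of the budget; and (iii) for ternary features, exponentially many instances remain necessary.

These are information-theoretic statements, and they do not make an accurate predictor cheap to train. Our lower bounds treat the two exponential factors in (1) separately and make no claim about their product. We have not optimized the exponent $1/48$, and we do not know whether the bound in Theorem 1 can be improved to $2^{O(b)}\eta$.

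## A Proofs

### A.1 Proof of Proposition 1

Fix a class $y$. We may assume that $\eta>0$, since the case $\eta=0$ follows by taking a limit. We may also assume that

$$
\Lambda:=\log(1/\eta)-5N\log(8N)>0,
$$

since the claim is otherwise trivial.

We combine $P$ and $P'$ into one distribution $\mu$ on $N$ bits $\xi_0,\dots,\xi_{k+1}$. The bit $\xi_0$ is fair. An instance is drawn from $P$ if $\xi_0=0$ and from $P'$ if $\xi_0=1$. Its features are $\xi_1,\dots,\xi_k$, and $\xi_{k+1}$ indicates whether its label is $y$.

For a partial assignment $\sigma$ of these bits, $\mu(\sigma)$ is its probability, and $\sigma\setminus B$ is the assignment with the variables in $B$ left unassigned. We write $\kappa_T$ for the joint cumulant of $(\xi_i)_{i\in T}$.

The proof has four steps:

1. We construct a transitive measure of dependence that is small between $\xi_0$ and $\xi_{k+1}$.
2. We place the variables on $[0,\Lambda]$ so that cumulants decay with distance.
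3. We show that this decay survives conditioning on suitable assignments.
4. We show that a likely run of the coupling produces such assignments, so its disagreements cannot cross $[0,\Lambda]$.

We use three standard facts.

**Mahler's inequality.** Put $\varrho:=1/(4N)$. For a polynomial $F$, let $\mathfrak m(F):=\exp\mathbb E\log|F(u)|$, where the $u_i$ are independent and uniform on the circle $|u_i|=\varrho$. Then $\mathfrak m(FG)=\mathfrak m(F)\mathfrak m(G)$. If $F=\sum_\alpha F_\alpha u^\alpha$ has degree at most two in each variable, then

$$
|F_\alpha|\,\varrho^{|\alpha|}\le\mathfrak m(F)\prod_i\binom2{\alpha_i}. \tag{4}
$$

If such an $F$ involves $j$ variables, summing (4) gives $|F|\le4^j\mathfrak m(F)$ on the polydisc $|u_i|\le\varrho$. Applying (4) in one variable and averaging logarithms over the others shows that setting a variable to zero does not increase $\mathfrak m(F)$.

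**Moment–cumulant formula.** We have $\mu(\sigma)=\sum_\Pi\prod_{T\in\Pi}\kappa_T(\sigma)$, where $\Pi$ ranges over the partitions of the domain of $\sigma$. Here $\kappa_T(\sigma)$ is the joint cumulant of the indicators $\mathbf 1\{\xi_i=\sigma_i\}$, $i\in T$. It equals $\pm\kappa_T$ when $|T|\ge2$.

**Maximal inequality.** Let $\nu$ be a finite measure on $\mathbb R$ and let $\alpha>0$. The centers of the closed intervals $I$ of positive length with $\nu(I)>\alpha|I|$ form a set of Lebesgue measure at most $2\nu(\mathbb R)/\alpha$.

#### A.1.1 Construct a Transitive Measure of Dependence

For $i\ne j$, define

$$
M(u):=\mathbb E\prod_{l}(1+u_l\xi_l),\qquad
\Delta_{ij}:=M\,\partial_i\partial_jM-\partial_iM\,\partial_jM,\qquad
\omega_{ij}:=\frac{\mathfrak m(\Delta_{ij})}{(6N)^2}.
$$

Since $M$ is affine in each variable, $\Delta_{ij}$ does not involve $u_i$ or $u_j$ and has degree at most two in every other variable. On the polydisc, $|M-1|\le e^{1/4}-1<1/3$ and $|\partial_jM|\le4/3$.

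**Lemma 1.** *The following hold.*

*(a) $\omega_{0,k+1}\le\eta$.*

*(b) $\omega_{ij}\,\omega_{jl}\le\omega_{il}$ for distinct $i,j,l$.*

*(c) $|\kappa_T|\le(16N)^{|T|}\omega_{ij}$ for distinct $i,j\in T$.*

*Proof.* (a) For $e,e'\in\{0,1\}$, let

$$
M_{ee'}:=\mathbb E\Big[\mathbf 1\{\xi_0=e,\ \xi_{k+1}=e'\}\prod_{i=1}^k\big(\alpha_i(1-\xi_i)+\beta_i\xi_i\big)\Big].
$$

The polynomial $Q:=M_{00}M_{11}-M_{10}M_{01}$ is a quadratic form in each pair $(\alpha_i,\beta_i)$. Substituting $(\alpha_i,\beta_i)=(1,1+u_i)$ gives $\Delta_{0,k+1}$.

The pairs $(1,0)$, $(0,1)$, and $(1,1)$ correspond to $x_i=0$, $x_i=1$, and $x_i$ unobserved. Choosing one of them for each $i$ specifies a state $s$, at which (2) gives

$$
|Q|=\tfrac14\big|P(s)P'(s,y)-P'(s)P(s,y)\big|\le\eta/2 .
$$

These three pairs determine any quadratic form $q$ in two variables:

$$
q(1,1+u)=-u\,q(1,0)+u(1+u)\,q(0,1)+(1+u)\,q(1,1).
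$$

This interpolation is the step that has no analogue for ternary features. For $|u|\le\varrho$, the three coefficients have total modulus at most $1+4\varrho=1+1/N$. Interpolating in all $k$ pairs gives $|\Delta_{0,k+1}|\le(1+1/N)^k\eta/2\le2\eta$ on the polydisc, which proves (a).

(b) Write $M=A+u_jB$ and $\Delta_{il}=E_0+E_1u_j+E_2u_j^2$. With subscripts on $A$ and $B$ denoting derivatives,

$$
E_0=AA_{il}-A_iA_l,\qquad E_1=AB_{il}+BA_{il}-A_iB_l-A_lB_i,\qquad E_2=BB_{il}-B_iB_l .
$$

Expanding gives

$$
E_0B^2-E_1AB+E_2A^2=-(AB_i-A_iB)(AB_l-A_lB)=-\Delta_{ij}\Delta_{jl}.
$$

Fix all variables except $u_j$ on their circles, and let $\mathfrak m_j$ be the Mahler measure of $\Delta_{il}$ as a polynomial in $u_j$ alone. By (4) and $N\ge 2$,

$$
|\Delta_{ij}\Delta_{jl}|\le\mathfrak m_j\,\big(|B|+|A|/\varrho\big)^2\le\mathfrak m_j\,\tfrac{16}{9}(1+4N)^2\le(6N)^2\,\mathfrak m_j .
$$

Averaging logarithms over the fixed variables proves (b).

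(c) Set $u_l=0$ for all $l\notin T$. This does not increase $\mathfrak m(\Delta_{ij})$, so the restricted polynomial is at most $4^{|T|-2}\mathfrak m(\Delta_{ij})$ in modulus on the polydisc. The cumulant $\kappa_T$ is obtained by differentiating $\partial_i\partial_j\log M=\Delta_{ij}/M^2$ at the origin, once in each variable of $T\setminus\{i,j\}$. Cauchy's estimate gives

$$
|\kappa_T|\le\tfrac94(4/\varrho)^{|T|-2}\,\mathfrak m(\Delta_{ij})=81N^2(16N)^{|T|-2}\omega_{ij}\le(16N)^{|T|}\omega_{ij}.\qquad\square
$$

#### A.1.2 Place the Variables on a Line

Put $L:=10N^{3/2}$.

**Lemma 2.** *There are positions $\phi(i)\in[0,\Lambda]$, with $\phi(0)=0$ and $\phi(k+1)=\Lambda$, such that*

$$
|\kappa_T|\le L^{-|T|}e^{-\operatorname{diam}T}\qquad\text{whenever }\ \operatorname{diam}T:=\max_{i,j\in T}|\phi(i)-\phi(j)|>0. \tag{5}
$$

*Proof.* Give each set $T$ with $|T|\ge2$ the length

$$
\lambda(T):=\max\{0,\ \log(1/|\kappa_T|)-|T|\log L\}\in[0,\infty].
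$$

A *chain to $i$* is a sequence $T_1,\dots,T_J$ of such sets in which $0\in T_1$, $i\in T_J$, and consecutive sets intersect. Let $\psi(i)$ be the least total length of a chain to $i$, with $\psi(0):=0$.

We claim that $\psi(k+1)\ge\Lambda$. Suppose that it is finite, and take a shortest chain to $k+1$ with as few sets as possible. Then $0$ lies only in $T_1$, the index $k+1$ lies only in $T_J$, and nonconsecutive sets are disjoint, since otherwise sets could be deleted. In particular, $\sum_j|T_j|\le2N$.

Choose $i_j\in T_j\cap T_{j+1}$ for $0<j<J$, and put $i_0=0$ and $i_J=k+1$. These indices are distinct, so Lemma 1 gives

$$
\prod_j|\kappa_{T_j}|\le(16N)^{2N}\prod_j\omega_{i_{j-1}i_j}\le(16N)^{2N}\eta .
$$

Hence $\psi(k+1)\ge\log(1/\eta)-2N\log(16NL)\ge\Lambda$, because $16NL\le(8N)^{5/2}$.

Now let $\phi:=\min\{\psi,\Lambda\}$. For $i,j\in T$ we have $\psi(j)\le\psi(i)+\lambda(T)$, so $\operatorname{diam}T\le\lambda(T)$. If $\operatorname{diam}T>0$, then $\lambda(T)>0$ and $|\kappa_T|=L^{-|T|}e^{-\lambda(T)}$, which gives (5). $\square$

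#### A.1.3 Bound the Influence of Distant Variables

Fix a point $\tau\in(0,\Lambda)$ that is not the position of any variable. Let

$$
R_t:=|\phi(t)-\tau|,\qquad B_\rho:=\{i:R_i\le\rho\},\qquad H_t:=\{i:|\phi(i)-\phi(t)|<R_i\}.
$$

Thus $H_t$ consists of the variables beyond the midpoint of $\tau$ and $\phi(t)$, on the side of $t$. We call a partial assignment $\sigma$ *regular* if $\mu(\sigma)>0$ and

$$
\mu(\sigma\setminus B_\rho)\le2e^{\rho/6}\mu(\sigma)\qquad\text{for all }\rho\ge0 .
$$

If $\sigma$ is regular, then so is $\sigma\setminus B_{\rho_0}$ for every $\rho_0$. Indeed, its condition is trivial for $\rho\le\rho_0$, and for $\rho>\rho_0$ it follows from $\mu(\sigma)\le\mu(\sigma\setminus B_{\rho_0})$.

**Lemma 3.** *Let $\sigma,\sigma'$ be regular assignments that leave $t$ unassigned and have the same restriction to $H_t$. Then*

$$
\big|\mu(\xi_t=1\mid\sigma)-\mu(\xi_t=1\mid\sigma')\big|\le\frac{0.6}{N}\,e^{-R_t/12}.
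$$

*Proof.* Consider the open interval between $\phi(t)$ and the midpoint of $\tau$ and $\phi(t)$. Removing the positions of the variables divides it into open intervals, which we call *gaps*. Their total length is $R_t/2$. A set $T$ *straddles* a gap if it has variables on both sides of it.

**Decoupling the gaps.** Give each gap $g$ a complex parameter $z_g$ with $|z_g|\le e^{5|g|/6}$. Let $z_T$ be the product of $z_g$ over the gaps that $T$ straddles. For any partial assignment $\zeta$, define

$$
\mu^z(\zeta):=\sum_\Pi\prod_{T\in\Pi}z_T\,\kappa_T(\zeta).
$$

This equals $\mu(\zeta)$ at $z=\mathbf 1$. Let $\sigma_+$ and $\sigma'_+$ extend $\sigma$ and $\sigma'$ by $\xi_t=1$, and set

$$
F(z):=\frac{\mu^z(\sigma_+)\,\mu^z(\sigma')-\mu^z(\sigma'_+)\,\mu^z(\sigma)}{\mu(\sigma)\,\mu(\sigma')} .
$$

We have to bound $|F(\mathbf 1)|$.

If $z_g=0$, all blocks straddling $g$ drop out, and $\mu^z$ factors over the two sides of $g$. The side containing $t$ lies within $H_t$, where $\sigma$ and $\sigma'$ coincide, so $F(z)=0$. The polynomial $F$ is therefore divisible by $\prod_gz_g$. The maximum modulus principle, applied to the quotient, gives

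$$
|F(\mathbf 1)|\le e^{-5R_t/12}\,\sup_z|F(z)|. \tag{6}
$$

**Bounding the supremum.** Let $\zeta\in\{\sigma,\sigma_+\}$. Writing $z_T=1+(z_T-1)$ and applying the moment–cumulant formula gives

$$
\mu^z(\zeta)-\mu(\zeta)=\sum_{\mathcal F}\mu\Big(\zeta\setminus\bigcup\mathcal F\Big)\prod_{T\in\mathcal F}(z_T-1)\,\kappa_T(\zeta).
$$

Here $\mathcal F$ ranges over the nonempty families of disjoint subsets of the domain of $\zeta$ in which every set straddles a gap.

Each such $T$ lies in $B_{R_t+\operatorname{diam}T}$ and satisfies $|z_T-1|\le2e^{5\operatorname{diam}T/6}$. With $\rho=R_t+\sum_{T\in\mathcal F}\operatorname{diam}T$, regularity gives

$$
\mu\Big(\zeta\setminus\bigcup\mathcal F\Big)\le\mu(\sigma\setminus B_\rho)\le2e^{\rho/6}\mu(\sigma).
$$

By (5), the factors involving $\operatorname{diam}T$ cancel. Since $\sum_{|T|\ge2}L^{-|T|}\le(N/L)^2=1/(100N)$, we obtain

$$
\frac{|\mu^z(\zeta)-\mu(\zeta)|}{\mu(\sigma)}\le2e^{R_t/6}\sum_{\mathcal F}\prod_{T\in\mathcal F}2L^{-|T|}\le2e^{R_t/6}\big(e^{0.02/N}-1\big)\le\beta e^{R_t/6},
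$$

where $\beta:=0.06/N$. The same bound holds for $\sigma'$ and $\sigma'_+$, with denominator $\mu(\sigma')$. Consequently,

$$
|F(z)-F(\mathbf 1)|\le4\beta e^{R_t/6}+2\beta^2e^{R_t/3}\le5\beta e^{R_t/3}.
$$

This applies in particular at $z=\mathbf 0$, where $F$ vanishes. Hence $\sup_z|F(z)|\le10\beta e^{R_t/3}$, and (6) completes the proof. $\square$

#### A.1.4 Bound the Probability That a Disagreement Reaches the Label

Let $e=1$ if $P(y\mid x)\ge P'(y\mid x')$, and $e=0$ otherwise. Consider the full assignments $v=(0,x,e)$ and $v'=(1,x',1-e)$. Define weights as follows:

- $w_0:=1/2$;
- for $1\le t\le k$, $w_t$ is the probability that the coupling draws $(x_t,x'_t)$ given $(x_{<t},x'_{<t})$;
- $w_{k+1}:=|P(y\mid x)-P'(y\mid x')|$.

The proposition states that $\prod_tw_t\le e^{-\Lambda/48}$, so we may assume that all weights are positive. By construction,

$$
w_t\le\min\{\mu(v_t\mid v_{<t}),\ \mu(v'_t\mid v'_{<t})\}\quad\text{for all }t, \tag{7}
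$$

$$
w_t\le\big|\mu(\xi_t=1\mid v_{<t})-\mu(\xi_t=1\mid v'_{<t})\big|\quad\text{if }t\ge1\text{ and }v_t\ne v'_t. \tag{8}
$$

Let $\nu$ be the measure that puts mass $\log(1/w_t)$ at $\phi(t)$ for each $t$. Suppose for contradiction that $\nu(\mathbb R)<\Lambda/48$. The maximal inequality with $\alpha=1/24$ then provides a point $\tau\in(0,\Lambda)$, different from all positions, with $\nu([\tau-\rho,\tau+\rho])\le\rho/12$ for every $\rho\ge0$. For this $\tau$,

$$
\prod_{t\in B_\rho}w_t\ge e^{-\rho/12},\qquad\text{and in particular}\qquad w_t\ge e^{-R_t/12}. \tag{9}
$$

**All prefixes are regular.** The empty assignment is regular. Assume that $v_{<t}$ is regular for all $t\le j$, and fix $\rho\geq0$. By the chain rule,

$$
\frac{\mu(v_{\le j}\setminus B_\rho)}{\mu(v_{\le j})}=\prod_{t\le j,\ t\in B_\rho}\frac1{\mu(v_t\mid v_{<t})}\ \prod_{t\le j,\ t\notin B_\rho}\frac{\mu(v_t\mid v_{<t}\setminus B_\rho)}{\mu(v_t\mid v_{<t})}.
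$$

By (7) and (9), the factors with $t\in B_{2\rho}$ have product at most $e^{\rho/6}$.

If $t\notin B_{2\rho}$, then $H_t$ is disjoint from $B_\rho$, so Lemma 3 applies to $v_{<t}$ and $v_{<t}\setminus B_\rho$. Since $\mu(v_t\mid v_{<t})\ge w_t\ge e^{-R_t/12}$, the factor for $t$ is at most $1+0.6/N$. These factors have product at most $e^{0.6}<2$.

Thus $v_{\le j}$ is regular. By induction, every prefix of $v$ is regular, and the same argument applies to $v'$.

**No disagreement crosses $\tau$.** Let $t$ be the smallest index with $v_t\ne v'_t$ and $\phi(t)>\tau$. It exists because $k+1$ qualifies, and $t\ge1$ because $\phi(0)=0$. The regular assignments $v_{<t}$ and $v'_{<t}$ agree to the right of $\tau$, and hence on $H_t$. By (8) and Lemma 3,

$$
w_t\le\frac{0.6}N\,e^{-R_t/12},
$$

which contradicts (9). This proves Proposition 1. $\blacksquare$

### A.2 Proof of Theorem 1 and Corollary 1

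**From regret to optimal losses.** There are finitely many deterministic policies, $\mathcal P_\eta(f)$ is compact and convex, and $\mathcal L_P(\pi)$ is linear in $P$. The minimax theorem therefore gives

$$
\operatorname{Reg}_P(\pi^{\mathrm{rob}})\le\max_{P'\in\mathcal P_\eta(f)}\mathcal L^*_{P'}-\mathcal L^*_P .
$$

It remains to bound $\mathcal L^*_{P'}-\mathcal L^*_P$ for $P,P'\in\mathcal P_\eta(f)$.

**Simulating a policy.** Let $\pi$ be a deterministic optimal policy for $P$. We build a policy $\pi'$ for $P'$ that keeps a simulated state $s$ alongside its real state $s'$, with the same acquired set.

If $\pi$ stops at the simulated state, $\pi'$ stops. Otherwise, $\pi'$ acquires the feature $a$ chosen by $\pi$ and observes $x'_a$. It then draws a simulated value $x_a$ from the maximal coupling of $P(\cdot\mid s)$ and $P'(\cdot\mid s')$, conditioned on $x'_a$.

The simulation uses only observed values and independent randomness. Given the joint history, the remaining real features and the real label therefore follow $P'(\cdot\mid s')$. Hence the simulated trajectory is distributed as the trajectory of $\pi$ under $P$.

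**Comparing the losses.** At stopping, let $\nu$ and $\nu'$ be the label distributions $P(\cdot\mid s)$ and $P'(\cdot\mid s')$. Replacing one label distribution by another changes an expected loss by at most $\ell_{\max}/2$ times their $\ell_1$ distance. We pass from $\nu'$ to $f(s')$, apply properness, and then pass back to $\nu'$ and on to $\nu$. This gives

$$
\mathbb E_{y\sim\nu'}\,\ell(f(s'),y)\le\mathbb E_{y\sim\nu}\,\ell(f(s),y)+\ell_{\max}\|f(s')-\nu'\|_1+\frac{\ell_{\max}}2\|\nu-\nu'\|_1 .
$$

In expectation, the left side is $\mathcal L_{P'}(\pi')\ge\mathcal L^*_{P'}$, and the first term on the right is $\mathcal L^*_P$.

The decision tree of $\pi$ has at most $2^b$ leaves, so $\pi'$ ends with one of at most $2^b$ feature sets. It stops at $s'$ with probability at most $P'(s')$. Thus (2) gives $\mathbb E\|f(s')-\nu'\|_1\le2^b\eta$.

A leaf of $\pi$ fixes an ordered affordable set of $k\le b$ features and their simulated values $x$. The probability of ending at this leaf with real values $x'$ is exactly $\Gamma(x,x')$ for that order. There are at most $4^b$ such pairs. Proposition 1 applies to each of them with $N\le b+2\le3b$, and $(24b)^{15b/48}\le(3b)^b$. Hence

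$$
\mathbb E\|\nu-\nu'\|_1\le2\,|\mathcal Y|\,(12b)^b\,\eta^{1/48}.
$$

Combining the bounds,

$$
\mathcal L^*_{P'}-\mathcal L^*_P\le\ell_{\max}\big(2^b\eta+|\mathcal Y|(12b)^b\eta^{1/48}\big)\le\ell_{\max}|\mathcal Y|(14b)^b\eta^{1/48}.
$$

If $\eta=0$, the mixture $\pi^{\mathrm{rob}}$ has zero regret throughout $\mathcal P_0(f)$. Since regret is nonnegative, so does every deterministic policy in its support.

For Corollary 1, couple the bits of each acquired feature one at a time. With $b'=b\lceil\log_2K\rceil$, the policy $\pi$ has at most $2^{b'}$ leaves, each revealing at most $b'$ bits. The argument above then applies with $b'$ in place of $b$. $\blacksquare$

### A.3 Proof of Theorem 2

Write $\alpha=1/2+\theta\in[1/4,3/4]$.

**Accuracy of the predictor.** In both versions, whether the probe is live or dead, $y$ is uniform and independent of any proper subset of the probe. The shortcut is affordable only on its own, and its posterior does not depend on $\theta$. Only the full probe remains to be checked.

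In the ternary version, a nonzero sum reveals $y$ and a zero sum leaves it uniform. Thus $f$ is exact for every $\theta$.

In the binary version, put $\chi=(-1)^{x_1+\dots+x_b}$. The conditional mean of $y$ equals $\chi$ outside $\mathcal C^\perp$. On $\mathcal C^\perp$ it equals

$$
\chi\,\frac{\alpha}{\alpha+(1-\alpha)2^r}.
$$

The derivative of this fraction in $\alpha$ is $2^r/(\alpha+(1-\alpha)2^r)^2\le16\cdot2^{-r}$. The $\ell_1$ error of $f$ equals the absolute difference of the conditional means, so it is at most $16\cdot2^{-r}|\theta|=96\,\varepsilon\,2^{-r}$ at every state.

**Reduction to testing.** The shortcut has accuracy $3/4$, and the full probe has accuracy $3/4+\theta/2$. A policy that does not begin with the shortcut can never afford it, so its accuracy is at most that of the full probe. For $\theta=\pm6\varepsilon$, the wrong choice costs at least $3\varepsilon$.

Regret at most $\varepsilon$ therefore forces the returned policy to take the shortcut with probability at most $1/3$ if $\theta>0$, and at least $2/3$ if $\theta<0$. The learner thus gives a test for the sign of $\theta$ with both error probabilities at most $\delta$.

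**Information in one instance.** Let $S$ be the set of available probe features. Call $S$ *informative* if $S=[b]$ in the ternary version, or if $S$ contains the support of a nonzero word of $\mathcal C$ in the binary version. The probability $q$ of an informative set is $(1-p)^b$ in the first case and at most $2^r(1-p)^D$ in the second.

If $S$ is not informative, then $(x_S,y)$ is uniform for both live and dead probes. In the binary version this holds because $S\ne[b]$ and $\mathcal C^\perp$ projects onto $\mathbb F_2^S$. The shortcut is a noisy copy of $y$, so the distribution of the observed instance does not depend on $\theta$.

If $S$ is informative, the instance depends on $\theta$ only through whether the probe is live. By data processing, the Kullback–Leibler divergence between the two hypotheses is then at most

$$
2|\theta|\log\frac{1+2|\theta|}{1-2|\theta|}\le16\,\theta^2=576\,\varepsilon^2 .
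$$

The divergence between the two training samples is consequently at most $576\,\varepsilon^2qn$. By the Bretagnolle–Huber inequality (see Tsybakov, 2009), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-576\varepsilon^2qn}$, which gives both bounds. $\blacksquare$

**Existence of the codes in Section 4.3.** Take a uniformly random $r\times b$ generator matrix, with $r\le b/4$. By Hoeffding's inequality, each nonzero message is encoded with weight at most $b/2-\sqrt{br}$ with probability at most $e^{-2r}$. Since $2^re^{-2r}<1$, some matrix avoids all these events. It has rank $r$ because the threshold is nonnegative.

### A.4 Proof of Proposition 2

Let the first $b-1$ features form a uniform address $z\in[K]^{b-1}$, and let $y\in\{-1,1\}$ be uniform and independent of $z$. The other $4b$ features are probes with values in $\{-1,0,1\}$. Given a table $j:[K]^{b-1}\to[4b]$, probe $j(z)$ equals $y$ and all other probes equal zero.

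Let $f$ put all its mass on the value of an observed nonzero probe, and let it be uniform if there is none. This is the Bayes predictor for every table. Reading $z$ and then probe $j(z)$ gives zero loss.

Draw the table uniformly at random. If $n\le K^{b-1}/4$, the evaluation address is absent from the training data with probability at least $3/4$. On this event, $j(z)$ is uniform given the data and the address. The policy sees only zeros among the probes until it finds probe $j(z)$, so it finds that probe with probability at most $b/(4b)=1/4$. Otherwise, it errs with probability $1/2$.

The expected regret, averaged over tables, is therefore at least $\frac34\cdot\frac34\cdot\frac12=\frac9{32}$, and the same bound holds for some fixed table. $\blacksquare$
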